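# Manipulation-Proof Auditing of ML Models: A Characterization for All Distributional Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The owner of a Machine Learning (ML) model controls it while it is being audited. We consider owners who may update the model after every query, provided that they never contradict an earlier answer and alter the predictions of at most an $\eta$ fraction of the population. We determine the query complexity of auditing against such owners for every property of binary classifiers, every model class and every input distribution. Given any fixed slack in $\eta$, it equals, up to constant factors, the logarithm of the number of linear statistics needed to separate compliant from non-compliant models. Hence a single auditor that uses only i.i.d. samples is optimal for all properties. Adaptive queries, out-of-distribution queries and certificates supplied by the owner save at most a constant factor. We then settle, in this setting, which of three standard properties can be audited without reconstructing the model. Statistical parity can. Robustness and individual fairness cannot: the transcripts of a constant number of model-agnostic audits reveal the model, with an error close to the certified level. Finally, we characterize the cost of estimating any quadratic property, including weighted sums of squared Fourier coefficients.

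## 1 Introduction

Regulators increasingly ask third parties to certify that deployed ML models are fair and robust. The auditor usually has only black-box access and would like to use few queries. The owner would like to keep the model confidential. Both therefore prefer an audit that does not reconstruct the model. However, the owner also wants to pass, and can change the model while the audit is running.

**Example 1.** An insurer classifies applicants described by $n$ uniformly distributed binary features. To measure robustness, an auditor submits a random applicant $x$, then a noisy copy $y$, and compares the two decisions. Against an honest insurer, $O(1/\epsilon^2)$ pairs give accuracy $\epsilon$. A dishonest insurer can copy each decision to a Hamming ball around the query. Almost every pair then agrees, although only an exponentially small fraction of the population is affected. The auditor might respond by shuffling the pairs, querying adaptively, or estimating Fourier coefficients. We ask whether any such scheme works.

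**Related Work: ML Auditing.** Yan and Zhang (2022) introduced manipulation-proof auditing of statistical parity. Their owner may switch to any model of a known class that agrees with the answers given. Godinot et al. (2024) showed that, for statistical parity and very expressive classes, this leaves no advantage over random sampling. Ajarra, Ghosh and Basu (2024) asked for one model-agnostic auditor of robustness, individual fairness and group fairness that avoids reconstruction. They proposed the Active Fourier Auditor and studied its manipulation-proofness for statistical parity. Their question is our starting point.

Later work treats prior knowledge (Garcia Bourrée et al., 2025), oblivious audits (Godinot et al., 2026), limits of certification (Verma et al., 2026), model updates (Ajarra and Basu, 2026a), and the tension between reliability and confidentiality (Ajarra and Basu, 2026b). These analyses of manipulation centre on group fairness.

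**Related Work: Testing.** Our owner is a variant of the online adversary of Kalemaj et al. (2023) and Ben-Eliezer et al. (2024), with a total budget in place of a budget per query. Tight bounds in that model are known for particular properties, such as Reed–Muller codes (Kelman et al., 2026). Without an adversary, Blais and Yoshida (2019) characterized the properties testable from constantly many samples, with a doubly exponential loss. Dwork and Tankala (2025) gave refinements and computational versions. In robust statistics, contamination makes testing a Gaussian mean as costly as learning it (Diakonikolas et al., 2017), and Blanc and Valiant (2025) compare adversaries who corrupt i.i.d. samples. To our knowledge, no earlier result determines the complexity of adaptive queries under manipulation for arbitrary properties. We ask:

*Which properties can be audited against a manipulating owner, at what cost, and when can reconstruction be avoided?*

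**Contributions.**

- *Formalism.* We define budgeted manipulation and the separation dimension of an auditing task (Section 3).
- *Characterization.* The separation dimension determines the query complexity of every task (Theorem 1). The main work is the lower bound, which extracts a small family of linear statistics from an arbitrary adaptive auditor.
- *A unified auditor.* One i.i.d. sample audits exponentially many properties at essentially the cost of the hardest one (Corollary 2).
- *Reconstruction.* Any model-agnostic, manipulation-proof audit of robustness or individual fairness leaks the model (Theorem 4).
- *Fourier properties.* We characterize the cost of estimating quadratic properties (Theorem 5). In Example 1, manipulation raises it from $O(1/\epsilon^2)$ to $n^{\Theta(\log(1/\epsilon))}$ (Corollary 6).

## 2 Background

**Notations.** The input space $\mathcal X$ is finite, and none of our constants depends on its size. The input distribution $\mathcal D$ is arbitrary, may have points of mass zero, and is known to the auditor. A *model* is a map $h:\mathcal X\to\{0,1\}$. Inner products and norms are taken with respect to $\mathcal D$, so $\|h-g\|_1$ is the probability that $h$ and $g$ disagree.

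The metric entropy $\mathrm{Ent}(\mathcal S,r)$ is the logarithm of the least number of closed $L_1$ balls of radius $r$, centred in $\mathcal S$, that cover $\mathcal S$. It governs the cost of learning $\mathcal S$ under $\mathcal D$ (Benedek and Itai, 1991). We write $\log$ for $\log_2$ and $c,C$ for positive absolute constants.

**Properties of ML Models.** For a randomized perturbation mechanism $\Gamma$, let
$$\mu_\Gamma(h)=\mathbb P_{x\sim\mathcal D,\;y\sim\Gamma(x)}[h(x)\ne h(y)].$$
As in Ajarra et al. (2024), this measures the lack of **robustness** when $y$ is a corruption of $x$. It measures the lack of **individual fairness** when $y$ is an individual similar to $x$. We say that $\Gamma$ *preserves* $\mathcal D$ if $y\sim\mathcal D$. **Group fairness** is measured by the statistical parity of two protected groups,
$$\mu_{\rm SP}(h)=\big|\mathbb E[h\mid G_1]-\mathbb E[h\mid G_2]\big|.$$

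**Tools.** We use the minimax theorem, the Azuma–Hoeffding inequality, Doob's $L_2$ maximal inequality, and the following standard facts.

**Fact 1** (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9, 26.10). *Let $f,f_1,\dots,f_k$ be i.i.d. in the unit ball of $L_2(\mathcal D)$. Let $U$ be a finite subset of that ball, and let $\psi$ be $1$-Lipschitz. Then*
$$\mathbb E\max_{u\in U}\Big[\mathbb E\,\psi(\langle f,u\rangle)-\frac1k\sum_{i=1}^k\psi(\langle f_i,u\rangle)\Big]\le\frac2{\sqrt k}.$$

**Fact 2** (Maurey; see Pisier, 1981). *If $F$ lies in the unit ball of $L_2(\mathcal D)$, then every point of $\mathrm{conv}(F)$ is within $L_2$ distance $1/\sqrt k$ of an average of $k$ members of $F$, with repetitions allowed.*

## 3 The Canonical Auditor

### 3.1 Auditing under Manipulation

A *task* is a pair $(\mathcal P,\mathcal N)$ of nonempty sets of compliant and non-compliant models. For example, a class $\mathcal H$ and a property $\mu$ give $\mathcal P=\{h\in\mathcal H:\mu(h)\le a\}$ and $\mathcal N=\{h\in\mathcal H:\mu(h)>b\}$.

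An audit has $q$ rounds. In round $t$ the owner first deploys a model $g_t$. The auditor then chooses any point $x_t\in\mathcal X$ and receives $y_t=g_t(x_t)$. Both parties may be randomized, adaptive and computationally unbounded. The owner knows the auditor's algorithm and past queries, but not its coins.

**Definition 1 ($\eta$-owner).** An $\eta$-owner of a model $g$ is a strategy that always satisfies:

1. *Consistency:* $g_t(x_s)=y_s$ for all $s<t$.
2. *Budget:* $\mathcal D(\{x: g_t(x)\ne g(x)\text{ for some }t\})\le\eta$.

The *honest* owner deploys $g_t=g$ throughout.

The owner deploys before seeing the query, which models an audit mixed into real traffic. The budget limits the damage to that traffic. Consistency is the requirement of Yan and Zhang (2022). Unlike them, we do not confine the updates to a known class, since an owner can wrap any model in override rules.

**Definition 2 (Manipulation-proof auditor).** An $(\eta,\delta)$-auditor for $(\mathcal P,\mathcal N)$ accepts the honest owner of each $h\in\mathcal P$ with probability at least $1-\delta$. It accepts any $\eta$-owner of any $g\in\mathcal N$ with probability at most $\delta$. We write $Q(\eta)$ for the least number of queries of an $(\eta,1/3)$-auditor.

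### 3.2 The Separation Dimension

A *dictionary* is a finite nonempty set $F$ of functions $\mathcal X\to[-1,1]$. Let $\|u\|_F=\max_{f\in F}|\langle f,u\rangle|$.

**Definition 3 (Separation dimension).**
$$d(\tau)=\min\big\{\log|F| : \|h-g\|_F>\tau\text{ for all }h\in\mathcal P,\ g\in\mathcal N\big\},$$
with $d(\tau)=\infty$ if no such dictionary exists.

This quantity is nondecreasing in $\tau$ and makes no reference to queries or interaction. If $f=2\cdot\mathbf 1_G-1$, then $\langle f,h\rangle$ is the mass of accepted individuals inside $G$ minus the mass outside $G$. A dictionary of sign functions is thus a list of subpopulations.

### 3.3 Algorithm

> **Algorithm 1: Canonical Auditor**
>
> **Input:** a dictionary $F$, a tolerance $\gamma$, a sample size $m$.
>
> 1. Query i.i.d. points $x_1,\dots,x_m\sim\mathcal D$ and receive $y_1,\dots,y_m$.
> 2. For each $f\in F$, compute $\widehat e(f)=\frac1m\sum_t f(x_t)y_t$.
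> 3. Accept if and only if some $h\in\mathcal P$ has $\max_{f\in F}|\langle f,h\rangle-\widehat e(f)|\le\gamma/2$.

This is the minimum-distance method of Yatracos (1985), and its analysis is standard. The new result is that no auditor does substantially better.

## 4 Theoretical Analysis

**Upper and Lower Bounds on Query Complexity.**

**Theorem 1 (Characterization).** *Fix any distribution and any task. Let $\eta,\gamma\in(0,1]$ and $\delta\in(0,1/2)$.*

*(a) Algorithm 1 is an $(\eta,\delta)$-auditor with $\lceil 8\gamma^{-2}(d(\eta+\gamma)+\ln(2/\delta))\rceil$ queries.*

*(b) If some $(\eta,\delta)$-auditor makes $q$ queries, then*
$$d\big((1-2\delta)\eta-\gamma\big)\le 300\,q/\gamma^2,$$
*and the dictionary may be taken to consist of sign functions.*

*Consequently,*
$$\frac{c\,\gamma^2}{\log(2/\gamma)}\;d(\eta-\gamma)\;\le\;Q(\eta)\;\le\;\frac{C}{\gamma^2}\,\big(d(\eta+\gamma)+1\big).\tag{1}$$

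Thus, up to a fixed slack in the budget, a task can be audited with $O(q)$ queries if and only if it is decided by the acceptance rates of $2^{O(q)}$ fixed subpopulations.

*Proof Sketch of (b).* Take priors on $\mathcal P$ and $\mathcal N$ with mean models $p$ and $p'$. We construct an owner of a non-compliant model whose answers have *exactly* the law of honest answers from a compliant one. This owner alters an expected mass of at most $\|p-p'\|_1$, plus a constant times the distance that the two posterior means travel during the audit.

Soundness forces this mass to be large. So either the means are far apart, or running the auditor and the owner moves them appreciably. Posterior means are bounded martingales, so the second case can recur only about $1/\gamma^2$ times. Hence $O(q/\gamma^2)$ answer bits identify a statistic $\mathrm{sign}(p-p')$ that separates the two models on average. Minimax and sparsification then give one dictionary for all pairs. The full proof is in Appendix A.

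Conditioning until further observations carry little information is a known device. It appears in the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) and in learning to impersonate (Naor and Rothblum, 2006). Here we condition on runs of the auditor and of the cheating owner.

**A Unified Auditor.**

**Corollary 2.** *Let $0<\gamma<\eta\le1$.*

*(a) Suppose that $J$ tasks each have $Q(\eta)\le q$. Then a single i.i.d. sample of size*
$$O\big(q\gamma^{-4}\log(2/\gamma)+\gamma^{-2}\log(J/\delta)\big)$$
*audits all of them against $(\eta-\gamma)$-owners, with total failure probability at most $\delta$. This remains true if the owner instead sees the whole sample in advance and falsifies any $\eta-\gamma$ fraction of the answers.*

*(b) Suppose that the two parties may also exchange messages of bounded length, and that a dishonest owner may choose its messages arbitrarily. If an audit with error $1/3$ uses $q$ queries and $b$ message bits from the owner, then $q+b$ obeys the lower bound in (1).*

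Part (b) covers explanations, self-reported certificates and statistically sound interactive proofs in the style of Goldwasser et al. (2021).

**From Decisions to Estimates.** Let $\mu$ map a class $\mathcal H$ into an interval of length $2$. Let $Q_\mu(\epsilon,\eta)$ be the least number of queries needed to estimate $\mu(h)$ within $\epsilon$, with probability at least $2/3$, against every $\eta$-owner of every $h\in\mathcal H$. Let $d_\mu(\epsilon,\tau)$ be the least $\log|F|$ such that
$$\|h-g\|_F\le\tau\ \Longrightarrow\ |\mu(h)-\mu(g)|\le\epsilon\qquad\text{for all }h,g\in\mathcal H.$$

**Corollary 3.** *For $\epsilon,\eta\in(0,1]$,*
$$d_\mu(3\epsilon,\eta/4)\le C\Big(\frac{Q_\mu(\epsilon,\eta)}{\eta^2}+\log\frac2\epsilon\Big),\qquad Q_\mu(\epsilon,\eta)\le \frac{C}{\eta^2}\big(d_\mu(\epsilon,3\eta)+1\big).$$

Both corollaries are proved in Appendix B.

## 5 Auditing Fairness and Robustness

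### 5.1 Group Fairness

Let $\alpha=\min_i\mathcal D(G_i)$. The single function $\alpha(\mathbf 1_{G_1}/\mathcal D(G_1)-\mathbf 1_{G_2}/\mathcal D(G_2))$ shows that $d_{\mu_{\rm SP}}(\epsilon,\alpha\epsilon)=0$. Hence, for $\eta\le\alpha\epsilon/3$, statistical parity can be estimated with $O(1/(\alpha\epsilon)^2)$ samples, however complex the model. The other two properties behave very differently.

### 5.2 Certifying Robustness Requires Reconstruction

We call a certificate of robustness *model-agnostic* if it is sound for every non-robust model. It needs to be issued only for models in some set $\mathcal P$, for example robust decision trees.

**Theorem 4 (Audits leak the model).** *Let $\mathcal D$ and $\Gamma$ be arbitrary, let $v\in(0,1)$, and put $\xi=\frac12\mathbb P_{x\sim\mathcal D,y\sim\Gamma(x)}[y=x]$. Consider a task in which $\mathcal N$ consists of all models $g$ with $\mu_\Gamma(g)>v$.*

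*(a) For every $(\eta,\delta)$-auditor and every $R\ge1$ there is a randomized decoder with the following guarantee. Given only the queries and answers of $R$ independent honest audits of any $h\in\mathcal P$, it outputs a model $\widehat h$ with*
$$\mathbb E\|\widehat h-h\|_1\le v+\xi+2\delta+\frac{2}{\eta\sqrt R}.$$

*(b) If $\xi\le v/4$, then $Q(\eta)\ge \dfrac{c\,\eta^2v^2}{\log(2/v)}\,\mathrm{Ent}(\mathcal P,8v)$.*

*(c) If $\Gamma$ preserves $\mathcal D$, $\mu_\Gamma\le v/2$ on $\mathcal P$, and $\eta\le v/16$, then $Q(\eta)\le Cv^{-2}(\mathrm{Ent}(\mathcal P,v/16)+1)$.*

In (a), the number of audits needed does not depend on the dimension, the model class or the number of queries. The term $\xi$ is exponentially small in Example 1. Parts (b) and (c) show that certification and reconstruction are governed by the same entropy. The proof is in Appendix C.

### 5.3 Quadratic and Fourier Properties

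Write $s_h=2h-1$. A property is *quadratic* if $\mu(h)=a+\langle s_h,Ks_h\rangle$, where $a$ is a constant and $K$ is a self-adjoint operator on $L_2(\mathcal D)$ with norm at most $1$ and zero diagonal.

Every $\mu_\Gamma$ with $\Gamma$ preserving $\mathcal D$ is quadratic. Indeed, $\mu_\Gamma(h)=\frac12-\frac12\langle s_h,\Gamma s_h\rangle$, where $\Gamma$ also denotes the averaging operator. Symmetrizing $\Gamma$ and deleting its diagonal changes only the constant, and does not increase the norm because the entries are nonnegative.

Let $\mathcal S_K=\{Ku:u\in[-1,1]^{\mathcal X}\}$. For robustness, this is essentially the set of smoothed classifiers.

**Theorem 5 (Quadratic properties).** *Let $\mu$ be quadratic, let $\mathcal H$ contain all models, and let $\epsilon\in(0,1/4]$. For every $\eta\in(0,1]$,*
$$Q_\mu(\epsilon,\eta)+1\ge\frac{c\,\eta^4}{\log^2(1/\epsilon)}\,\mathrm{Ent}(\mathcal S_K,24\epsilon).$$
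*If $\eta\le\epsilon^2/432$, then $Q_\mu(\epsilon,\eta)\le C\epsilon^{-4}\big(\mathrm{Ent}(\mathcal S_K,\epsilon/6)+1\big)$.*

Ajarra et al. (2024) describe robustness and individual fairness by a *characteristic function* that weights the squared Fourier coefficients. Under the uniform distribution, the cost of the audit can be read off this function.

**Corollary 6 (Fourier properties).** *Let $\mathcal D$ be uniform on $\{-1,1\}^n$ and let $\mu(h)=\sum_{S\subseteq[n]}\mathrm{char}(S)\,\widehat{s_h}(S)^2$, with $\mathrm{char}(S)\in[0,1]$. Let $N(t)$ be the number of sets $S$ for which $\mathrm{char}(S)$ differs by more than $t$ from its average over all sets. Under the conditions of Theorem 5,*
$$\frac{c\,\eta^4\epsilon^2}{\log(1/\epsilon)}\,N\Big(C\epsilon\sqrt{\log(1/\epsilon)}\Big)\le Q_\mu(\epsilon,\eta)+1\le\frac{C\log(1/\epsilon)}{\epsilon^4}\big(N(\epsilon/18)+1\big),$$
*where only the upper bound needs $\eta\le\epsilon^2/432$.*

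Suppose each bit is flipped with probability $(1-\rho)/2$, for a fixed $\rho\in(0,1)$. Then $\mathrm{char}(S)=(1-\rho^{|S|})/2$ (O'Donnell, 2014). For fixed $t<1/2$ we get $N(t)=\Theta(n^k)$, where $k$ is the largest integer with $\rho^k>2t$. So for fixed $\epsilon$, fixed $0<\eta\le\epsilon^2/432$ and large $n$,
$$Q_\mu(\epsilon,\eta)=n^{(1+o(1))\log(1/\epsilon)/\log(1/\rho)},$$
where the $o(1)$ tends to zero with $\epsilon$. This answers the question of Example 1: no query scheme gives a dimension-free audit. The proofs are in Appendix D.

## 6 Conclusion and Future Work

Against an owner with a constant manipulation budget, the optimal audit of any property consists of random sampling and a comparison of group statistics. Such an audit avoids reconstruction for group fairness. For robustness and individual fairness, no model-agnostic audit does.

Three questions remain open. First, we have not determined the optimal dependence on the slack $\gamma$. Second, our owners, decoders and dictionaries need not be efficient, so the lower bounds do not exclude audits based on cryptographic commitments. Third, the upper bounds use knowledge of $\mathcal D$, and we have not quantified how much unlabeled data can replace it.

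## Appendix A. The Characterization: Proof of Theorem 1

### A.1 Upper Bound

Let $F$ attain $d(\eta+\gamma)$. The model $g_t$ is chosen before $x_t$ is drawn. Hence the variables $f(x_t)y_t-\langle f,g_t\rangle$ are martingale differences, each with conditional range of length at most $2$. By Azuma–Hoeffding and a union bound, except with probability $2|F|e^{-m\gamma^2/8}\le\delta$,
$$\Big|\widehat e(f)-\frac1m\sum_{t=1}^m\langle f,g_t\rangle\Big|\le\frac\gamma2\qquad\text{for all }f\in F.\tag{2}$$
On this event the honest owner of $h\in\mathcal P$ is accepted. For an $\eta$-owner of $g\in\mathcal N$, (2) gives $|\widehat e(f)-\langle f,g\rangle|\le\eta+\gamma/2$. Acceptance would then give some $h\in\mathcal P$ with $\|h-g\|_F\le\eta+\gamma$, contradicting the choice of $F$. ∎

### A.2 Two Lemmas

A *probe* is a randomized algorithm that makes $q$ queries to a fixed model. Its *view* consists of its coins and the answers. The *drift* of a probe $B$ under a prior $\pi$ is
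$$\Delta(B,\pi)=\Big(\mathbb E\,\big\|\mathbb E[h\mid\text{view}]-\mathbb E[h]\big\|_2^2\Big)^{1/2},\qquad h\sim\pi.$$

**Lemma 1 (Repeated probing).** *Let $h$ be a random model and let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_R$ be $\sigma$-fields. Suppose that $\mathcal G_{j+1}$ contains the view of a probe $B_j$, which is chosen from $\mathcal G_j$ and run on $h$ with fresh coins. If $\pi_j$ is the law of $h$ given $\mathcal G_j$, then*
$$\frac1R\sum_{j<R}\mathbb E\,\Delta(B_j,\pi_j)\le\frac1{2\sqrt R}.$$

*Proof.* Let $P_j=\mathbb E[h\mid\mathcal G_j]$. Conditional Jensen gives $\mathbb E\Delta(B_j,\pi_j)^2\le\mathbb E\|P_{j+1}-P_j\|_2^2$. Martingale increments are orthogonal, so these terms sum to at most $\mathbb E\|h-P_0\|_2^2\le1/4$. Apply Cauchy–Schwarz. ∎

**Lemma 2 (Impersonation).** *Let $A$ be an $(\eta,\delta)$-auditor that makes $q$ queries. Let $\pi,\pi'$ be priors on $\mathcal P,\mathcal N$ with means $p,p'$. Then there is a probe $B$ such that*
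$$\|p-p'\|_1+4\Delta(A,\pi)+4\Delta(B,\pi')\ge(1-2\delta)\eta.$$

*Proof.* **Step 1: The owner.** Draw $g\sim\pi'$, the auditor's coins $\omega$, and variables $(V_x)_{x\in\mathcal X}$ uniform on $(0,1)$, all independently. After $t$ rounds, define
$$p_t(x)=\mathbb P_{h\sim\pi}[h(x)=1\mid h(x_s)=y_s\text{ for all } s\le t],$$
$$p'_t(x)=\mathbb P_{h'\sim\pi'}[h'(x)=1\mid h'(x_s)=g(x_s)\text{ for all } s\le t].$$
The first posterior uses the answers given, and the second uses the true labels. Define flip rates
$$r_t(x,1)=\Big(1-\frac{p_t(x)}{p'_t(x)}\Big)_+,\qquad r_t(x,0)=\Big(1-\frac{1-p_t(x)}{1-p'_t(x)}\Big)_+,$$
with value $0$ when the denominator vanishes.

On points already queried, $g_{t+1}$ repeats the earlier answer. On any other point $x$, it differs from $g(x)$ exactly when $V_x<r_t(x,g(x))$. This owner is consistent. We ignore the budget until Step 4, and write $W$ for the set of points that are ever altered.

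**Step 2: The answers have the honest law.** Let $\mathcal F_t$ be generated by $\omega$ and the history $(x_s,y_s,g(x_s))_{s\le t}$. For fixed $\omega$, the event that a given history occurs is the intersection of two events. One prescribes the values $g(x_s)$, and the other concerns only the variables $V_{x_s}$.

Hence, given $\mathcal F_t$, the model $g$ has mean $p'_t$, and the variables $V_x$ at unqueried points remain uniform and independent of $g$. If $x=x_{t+1}$ is a new point, then, omitting the argument $x$,
$$\mathbb P[y_{t+1}=1\mid\mathcal F_t]=p'_t-(p'_t-p_t)_++(p_t-p'_t)_+=p_t.$$
If $x$ was queried before, the same identity holds because $p_t(x)$ is the earlier answer.

By induction, $p_t$ is almost surely well defined, and $(\omega,(x_s,y_s)_{s\le q})$ has the law of an honest audit of $h\sim\pi$. In particular, $A$ accepts with probability at least $1-\delta$. Moreover, both $p_t(x)$ and $p'_t(x)$ are $\mathcal F_t$-martingales.

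Let $B$ be the probe that simulates this interaction with coins $(\omega,V)$. It needs the values of $g$ only at $x_1,\dots,x_q$, and the mean of $g$ given its view is $p'_q$. Thus
$$\mathbb E\|p_q-p\|_2^2=\Delta(A,\pi)^2,\qquad\mathbb E\|p'_q-p'\|_2^2=\Delta(B,\pi')^2.\tag{3}$$

**Step 3: The altered mass.** Fix $x$. Then $x\in W$ exactly when
$$V_x<\max\big\{r_t(x,g(x)) : 0\le t<q,\ x\notin\{x_1,\dots,x_t\}\big\}.$$
The right side does not depend on $V_x$, because $V_x$ affects no answer before $x$ is first queried. So $\mathbb P[x\in W]$ equals the expectation of the right side. Enlarging the maximum to all $0\le t\le q$ and conditioning on $\mathcal F_q$ gives
$$\mathbb P[x\in W]\le\mathbb E\Big[p'_q\max_t r_t(x,1)+(1-p'_q)\max_t r_t(x,0)\Big].$$
Let $M=\max_t|p_t-p|$ and $M'=\max_t|p'_t-p'|$, evaluated at $x$. The number $b=p'+M'$ is at least every $p'_t$. Therefore, for every $t$,
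$$p'_q\,r_t(x,1)\le(b-p_t)_+\le(p'-p)_++M+M'.$$
Symmetrically, $(1-p'_q)\,r_t(x,0)\le(p-p')_++M+M'$. Hence
$$\mathbb P[x\in W]\le|p(x)-p'(x)|+2\,\mathbb E[M+M'].$$
Doob's inequality gives $\mathbb EM^2\le4\,\mathbb E(p_q(x)-p(x))^2$, and likewise for $M'$. Averaging over $x\sim\mathcal D$ and using Cauchy–Schwarz and (3),
$$\mathbb E\,\mathcal D(W)\le\|p-p'\|_1+4\Delta(A,\pi)+4\Delta(B,\pi').\tag{4}$$

**Step 4: Enforcing the budget.** Put $g_0=g$ and modify the owner as follows. If deploying $g_{t+1}$ would exceed the budget, it keeps $g_t$ for the rest of the audit. This is an $\eta$-owner of $g\in\mathcal N$, so it is accepted with probability at most $\delta$.

The two owners behave identically unless $\mathcal D(W)>\eta$. By Step 2, $\mathbb P[\mathcal D(W)>\eta]\ge1-2\delta$. Thus $\mathbb E\,\mathcal D(W)\ge(1-2\delta)\eta$, and (4) proves the lemma. ∎

### A.3 Lower Bound

Let $\tau=(1-2\delta)\eta-\gamma$, $R=\lceil64/\gamma^2\rceil$ and $L=2^{2qR}$. Note that $q\ge1$, since $\delta<1/2$.

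**Step 1: Separation on average.** Let $(h,g)$ have any joint law on $\mathcal P\times\mathcal N$, and let $\mathcal G_0$ be trivial. For $j=0,\dots,R-1$, proceed as follows.

- Let $\pi_j,\pi'_j$ be the marginal laws of $h$ and $g$ given $\mathcal G_j$.
- Let $B_j$ be the probe that Lemma 2 provides for these priors.
- Run $A$ on $h$ and $B_j$ on $g$ with fresh coins, and add both views to $\mathcal G_j$ to form $\mathcal G_{j+1}$.

Lemma 2 involves only the two marginals, so $h$ and $g$ need not be independent. Put $Z_j=\mathbb E[h-g\mid\mathcal G_j]$. By Jensen's inequality, Lemma 2, and Lemma 1 applied to each of $h$ and $g$,
$$\mathbb E\|Z_R\|_1\ge\frac1R\sum_{j<R}\mathbb E\|Z_j\|_1\ge(1-2\delta)\eta-\frac4{\sqrt R}\ge\tau+\frac\gamma2.$$
Let $f=\mathrm{sign}(Z_R)$, with $\mathrm{sign}(0)=1$. It is $\mathcal G_R$-measurable, so $\mathbb E\langle f,h-g\rangle=\mathbb E\|Z_R\|_1$.

The coins are independent of $(h,g)$, so we can fix them without decreasing this expectation. Then $f$ is determined by $2qR$ answer bits. Hence there is a list $S$ of $L$ sign functions, with repetitions allowed, such that
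$$\mathbb E\max_{f\in S}\langle f,h-g\rangle\ge\tau+\gamma/2.$$

**Step 2: Minimax.** There are finitely many lists and finitely many pairs. By the minimax theorem there is a random list $S$ such that
$$\mathbb E_S\max_{f\in S}\langle f,u\rangle\ge\tau+\gamma/2\qquad\text{for every }u\in U:=\{h-g:h\in\mathcal P,\ g\in\mathcal N\}.$$
Let $\nu$ be the law of a uniformly random entry of $S$, and let $\psi(z)=(z-\tau)_+$. For every $u\in U$,
$$\mathbb E_{f\sim\nu}\,\psi(\langle f,u\rangle)\ge\frac1L\,\mathbb E_S\max_{f\in S}\psi(\langle f,u\rangle)\ge\frac{\gamma}{2L}.$$

**Step 3: Sparsification.** Let $k=\lfloor16L^2/\gamma^2\rfloor+1$, so that $2/\sqrt k<\gamma/(2L)$. By Fact 1, some sign functions $f_1,\dots,f_k$ satisfy $\sum_i\psi(\langle f_i,u\rangle)>0$ for all $u\in U$ simultaneously. So for each $u\in U$, some $\langle f_i,u\rangle$ exceeds $\tau$. Therefore
$$d(\tau)\le\log k\le4qR+\log(17/\gamma^2)\le300\,q/\gamma^2.$$
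This proves (b).

**Step 4: Deriving (1).** The upper bound is part (a). For the lower bound, repeat an optimal $(\eta,1/3)$-auditor $O(\log(2/\gamma))$ times with fresh coins and take the majority. Conditionally on the earlier runs, an $\eta$-owner of $g$ acts as an $\eta$-owner of $g$ in the next run. So Azuma–Hoeffding reduces both errors to $\delta=\gamma/4$. Now apply (b) with $\gamma/2$ in place of $\gamma$, and note that $(1-\gamma/2)\eta-\gamma/2\ge\eta-\gamma$. ∎

## Appendix B. The Unified Auditor: Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** (a) By (1), each task has $d(\eta-\gamma/2)=O(q\gamma^{-2}\log(2/\gamma))$. Run Algorithm 1 with tolerance $\gamma/2$ for every task on a common sample, and apply (2) to the union of the $J$ dictionaries.

For the last claim, apply (2) to the true labels. Falsifying an $\eta-\gamma$ fraction of them moves each $\widehat e(f)$ by at most $\eta-\gamma$, so the argument of Appendix A.1 is unchanged.

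(b) Add to $\mathcal X$ one point of mass zero for each public history at which the owner must send a bit. For each $h\in\mathcal P$, fix the honest owner's coins so as to maximize its acceptance probability. Extend $h$ to the new points by the bits that this owner sends. Extend the models in $\mathcal N$ arbitrarily.

Reading a message bit is now a query. Every $\eta$-owner for the extended task yields an admissible dishonest owner in the original protocol. So the extended task has an $(\eta,1/3)$-auditor with $q+b$ queries. Points of mass zero do not affect $d$, and (1) applies. ∎

**Proof of Corollary 3.** For $a\in\epsilon\mathbb Z$, let $\mathcal P_a=\{h\in\mathcal H:\mu(h)\le a\}$ and $\mathcal N_a=\{g\in\mathcal H:\mu(g)>a+2\epsilon\}$. Only $O(1/\epsilon)$ values of $a$ make both sets nonempty. For each of them, accepting when the estimate is at most $a+\epsilon$ gives an $(\eta,1/3)$-auditor.

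Apply Theorem 1(b) with $\gamma=\eta/12$, and let $F$ be the union of the resulting dictionaries and $\{0\}$. If $\mu(g)-\mu(h)>3\epsilon$, then $(h,g)\in\mathcal P_a\times\mathcal N_a$ for $a=\epsilon\lceil\mu(h)/\epsilon\rceil$. Hence $\|h-g\|_F>\eta/4$, which proves the first inequality.

For the second, let $F$ attain $d_\mu(\epsilon,3\eta)$ and use (2) with $\gamma=\eta$ and $\delta=1/3$. The true model $h$ then satisfies $\max_f|\langle f,h\rangle-\widehat e(f)|\le3\eta/2$. Any $\widehat h\in\mathcal H$ minimizing this quantity has $\|\widehat h-h\|_F\le3\eta$. Output $\mu(\widehat h)$. ∎

## Appendix C. Audits Leak the Model: Proof of Theorem 4

For $p:\mathcal X\to[0,1]$, let $\beta(p)=\mathbb E_{x\sim\mathcal D}\min(p(x),1-p(x))$.

**Step 1: Independent labels are not robust.** Let $g$ have independent labels with means $p(x)$. For $x\ne y$,
$$\mathbb P[g(x)\ne g(y)]=p(x)(1-p(y))+(1-p(x))p(y)\ge\min(p(x),1-p(x)).$$
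Hence $\mathbb E\mu_\Gamma(g)\ge\beta(p)-\xi$. Since $\mu_\Gamma\le1$,
$$\beta(p)\le v+\xi+\mathbb P[\mu_\Gamma(g)>v].\tag{5}$$

**Step 2: Impersonation.** Let $A$ be the auditor, and let $\pi$ be a prior on $\mathcal P$ with mean $p$. Define $p_t$ and $V_x$ as in Lemma 2, and set
$$g(x)=\mathbf 1[V_x<p(x)],\qquad g_{t+1}(x)=\mathbf 1[V_x<p_t(x)].$$
The labels of $g$ are independent with means $p(x)$. Conditionally on $g$, this is a randomized owner of $g$. It is consistent because $p_t(x_s)=y_s$ for $s\le t$.

Given the auditor's coins and the transcript, the variables $V_x$ at unqueried points are still uniform. So the audit has the law of an honest audit of $h\sim\pi$, and $A$ accepts with probability at least $1-\delta$.

A point $x$ is altered only if $V_x$ lies between the least and greatest values of $p_t(x)$ before $x$ is first queried. These values do not depend on $V_x$. Thus $\mathbb P[x\in W]\le2\,\mathbb E\max_t|p_t(x)-p(x)|$, and Doob's inequality gives $\mathbb E\,\mathcal D(W)\le4\Delta(A,\pi)$.

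Enforce the budget as in Step 4 of Lemma 2. By Markov's inequality, this changes the audit with probability at most $4\Delta(A,\pi)/\eta$. Soundness now gives
$$1-\delta-4\Delta(A,\pi)/\eta\le\delta+\mathbb P[\mu_\Gamma(g)\le v].$$
Together with (5),
$$\beta(p)\le v+\xi+2\delta+4\Delta(A,\pi)/\eta.\tag{6}$$

**Step 3: Decoding.** Draw $h$ from any prior on $\mathcal P$, and let $P_j$ be its posterior mean after $j$ honest audits. This mean depends only on the queries and answers. Apply (6) to each posterior. By concavity of $\beta$ and Lemma 1,
$$\mathbb E\beta(P_R)\le\frac1R\sum_{j<R}\mathbb E\beta(P_j)\le v+\xi+2\delta+\frac2{\eta\sqrt R}.$$
The left side is the expected error of the decoder $\mathbf 1[P_R\ge1/2]$. There are finitely many deterministic decoders. The minimax theorem therefore gives a randomized decoder that meets this bound for every $h\in\mathcal P$. This proves (a).

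**Step 4: The entropy lower bound.** By repetition, obtain an $(\eta,v/4)$-auditor with $q=O(Q(\eta)\log(2/v))$ queries. With $R=\lceil64/(\eta v)^2\rceil$, the decoder has expected error at most $2v$.

Let $\mathcal C\subseteq\mathcal P$ be a maximal set with pairwise distances greater than $8v$, so that $\log|\mathcal C|\ge\mathrm{Ent}(\mathcal P,8v)$. Draw $h$ uniformly from $\mathcal C$. With probability at least $1/2$, the output is within $4v$ of $h$ and hence identifies $h$. For fixed coins the output takes at most $2^{qR}$ values. So $2^{qR}\ge|\mathcal C|/2$. Since $qR\ge1$, this gives $2qR\ge\mathrm{Ent}(\mathcal P,8v)$, which proves (b).

**Step 5: The entropy upper bound.** If $\Gamma$ preserves $\mathcal D$, then $|\mu_\Gamma(h)-\mu_\Gamma(g)|\le2\|h-g\|_1$. So $\|h-g\|_1>v/4$ on $\mathcal P\times\mathcal N$. Take a smallest $v/16$-cover of $\mathcal P$, and let $h_0$ be a centre within $v/16$ of $h$. Then
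$$\langle2h_0-1,h-g\rangle=\|g-h_0\|_1-\|h-h_0\|_1>v/8.$$
Hence $d(v/8)\le\mathrm{Ent}(\mathcal P,v/16)$, and Theorem 1(a) with $\gamma=v/16$ proves (c). ∎

## Appendix D. Quadratic Properties: Proofs of Section 5.3

### D.1 Proof of Theorem 5

In bounding $d_\mu$ we may discard the points of mass zero.

**Step 1: A cover gives a dictionary.** Let $\{\phi_j\}$ be a smallest $r$-cover of $\mathcal S_K$, so that $\|\phi_j\|_2\le1$. Let $f_j$ be $r\phi_j$ clipped to $[-1,1]$, and let $F=\{f_j\}$. Since $(|z|-1/r)_+\le rz^2/4$, we have $\|\phi_j-f_j/r\|_1\le r/4$. With $u=(s_h+s_g)/2$,
$$|\mu(h)-\mu(g)|=4|\langle Ku,h-g\rangle|\le5r+4\|h-g\|_F/r.$$
So $d_\mu(6r,r^2/4)\le\mathrm{Ent}(\mathcal S_K,r)$. Take $r=\epsilon/6$ and apply Corollary 3 with budget $\epsilon^2/432$. Since $Q_\mu$ is nondecreasing in the budget, this proves the upper bound.

**Step 2: A dictionary controls the bilinear form.** Let $F$ attain $d_\mu(\theta,\tau)$, where $\theta,\tau\in(0,1)$. Put
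$$\alpha=\frac{\tau^2}{8\ln(4|F|/\theta)},\qquad Y=\{x:\mathcal D(x)>\alpha\},$$
so that $|Y|\le1/\alpha$. Let $u,w\in[-1,1]^{\mathcal X}$, with $w=0$ on $Y$ and $\|w\|_F\le\tau$.

Draw models $h,g$ so that $s_h$ and $s_g$ have means $(u+w)/2$ and $(u-w)/2$. The draws are independent across points, and $h=g$ on $Y$. Since $K$ is self-adjoint with zero diagonal,
$$\mathbb E[\mu(h)-\mu(g)]=\langle Ku,w\rangle.$$
Also $\mathbb E[h-g]=w/2$ and $\sum_{x\notin Y}\mathcal D(x)^2\le\alpha$. By Hoeffding's inequality, $\|h-g\|_F\le\tau$ except with probability $2|F|e^{-\tau^2/(8\alpha)}=\theta/2$. On that event $|\mu(h)-\mu(g)|\le\theta$, and otherwise the difference is at most $2$. Thus $\langle Ku,w\rangle\le2\theta$.

By homogeneity, every $w$ that vanishes on $Y$ satisfies
$$\langle Ku,w\rangle\le2\theta\|w\|_\infty+(2\theta/\tau)\|w\|_F.\tag{7}$$

**Step 3: A dictionary gives a cover.** Let $B_1$ be the unit ball of $L_1(\mathcal D)$. On $\mathcal X\setminus Y$, the right side of (7) is the support function of the compact convex set
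$$2\theta B_1+(2\theta/\tau)\,\mathrm{conv}(F\cup-F).$$
So the restriction of $Ku$ to $\mathcal X\setminus Y$ belongs to this set. By Fact 2 with $k=\lceil4/\tau^2\rceil$, it is within $L_1$ distance $3\theta$ of one of $(2|F|)^k$ fixed functions.

The restriction of $Ku$ to $Y$ lies in the unit ball of a $|Y|$-dimensional $L_1$ space. This ball has a $\theta$-cover of size at most $(3/\theta)^{|Y|}$. Combining the two covers gives radius $4\theta$, and moving the centres into $\mathcal S_K$ at most doubles it. Hence
$$\mathrm{Ent}(\mathcal S_K,8\theta)\le\lceil4/\tau^2\rceil(\log|F|+1)+\frac{8}{\tau^2}\ln\frac{4|F|}{\theta}\,\log\frac3\theta.$$
Take $\theta=3\epsilon$ and $\tau=\eta/4$. By Corollary 3, $\log|F|\le C(Q_\mu(\epsilon,\eta)/\eta^2+\log(2/\epsilon))$. Substituting proves the lower bound. ∎

### D.2 Proof of Corollary 6

Let $\lambda_S$ be $\mathrm{char}(S)$ minus its average. Let $K$ have eigenvalue $\lambda_S$ on the parity $\chi_S$. Its diagonal entries equal $2^{-n}\sum_S\lambda_S=0$, so by Parseval's identity $\mu$ is quadratic with operator $K$. Fix $t\in(0,1)$, and put $\mathcal T=\{S:|\lambda_S|>t\}$ and $N=N(t)$.

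**Step 1: Upper bound on the entropy.** The projection of $\mathcal S_K$ onto the parities in $\mathcal T$ lies in an $N$-dimensional Euclidean unit ball. It therefore contains a $t$-net of size at most $(3/t)^N$. The remaining component of each $Ku$ has $L_2$ norm at most $t$. Hence
$$\mathrm{Ent}(\mathcal S_K,3t)\le N\log(3/t).$$

**Step 2: Lower bound on the entropy.** Assume $N\ge1$. For independent standard Gaussians $a_S$, let
$$G=N^{-1/2}\sum_{S\in\mathcal T}a_S\chi_S,\qquad G'=N^{-1/2}\sum_{S\in\mathcal T}\mathrm{sign}(\lambda_S)\,a_S\chi_S,\qquad u=\mathrm{sign}(G).$$
Each $G(x)$ and $G'(x)$ is a standard Gaussian, and $\mathbb E[a_S\chi_S(x)u(x)]=\sqrt{2/(\pi N)}$. Hence
$$\mathbb E\langle Ku,G'\rangle=\sqrt{2/\pi}\;\frac1N\sum_{S\in\mathcal T}|\lambda_S|\ge0.79\,t.$$
Put $T=2\sqrt{\ln(8/t)}$ and $r=t/(4T)$. Take an $r$-cover of $\mathcal S_K$ with $M$ centres, and let $\phi$ be a centre nearest to $Ku$.

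For each fixed centre $\phi_j$, the variable $\langle\phi_j,G'\rangle$ is a centred Gaussian with variance at most $1/N$. So $\mathbb E\langle\phi,G'\rangle\le\sqrt{2\ln M/N}$.

Next, split $G'$ into its clipping to $[-T,T]$ and the remainder. We have $\|Ku-\phi\|_1\le r$ and $\|Ku-\phi\|_2\le2$, and a standard Gaussian $Z$ satisfies $\mathbb E(|Z|-T)_+^2\le e^{-T^2/2}$. Therefore
$$\mathbb E\langle Ku-\phi,G'\rangle\le Tr+2e^{-T^2/4}=t/2.$$
It follows that $\sqrt{2\ln M/N}\ge0.29\,t$, and so
$$\mathrm{Ent}\Big(\mathcal S_K,\frac{t}{8\sqrt{\ln(8/t)}}\Big)\ge\frac{t^2N(t)}{25}.$$

**Step 3: Conclusion.** Insert Step 1 with $t=\epsilon/18$ into the upper bound of Theorem 5. For the lower bound, take $t=C\epsilon\sqrt{\log(1/\epsilon)}$. If $t\ge1$, then $N(t)=0$ and there is nothing to prove. Otherwise, for $C$ large enough, the radius in Step 2 is at least $24\epsilon$, and the lower bound of Theorem 5 applies. ∎
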